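# kNN estimation with functional data, uniformly in the number of neighbors and in the curve: sharp bounds for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kara, Laksaci, Rachdi and Vieu gave rates, uniform in the number $k$ of neighbors, for functional kNN estimators of the regression, conditional distribution, conditional density and hazard operators at one fixed curve. We obtain bounds that are also uniform over infinite-dimensional sets of curves, under a randomized bracketing condition, for kernels bounded below on their support and, in regression, sub-exponential errors. We verify the condition for Gaussian covariates in a Hilbert space with eigenvalues of order $j^{-\alpha}$. On a Sobolev ellipsoid of order $s\ge0$ with $\alpha+2s>2$, the stochastic term in regression is $[\{\ln n+\ln^{\kappa}(n/k)\}/k]^{1/2}$, where $\kappa=2\alpha/(\alpha+2s)$. This almost-complete rate is exact when it tends to zero and $k/n\to0$. In particular, the one-point stochastic rate holds on whole Cameron–Martin balls. For these designs, for every $\alpha>1$ and $k/n\to0$, uniform consistency on all compact sets, for all continuous regression operators, holds if and only if $\liminf k/\ln^2n>0$.

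**Keywords:** Functional data analysis; kNN estimator; UINN consistency; Gaussian measure; Data-driven estimator.

**Subject classifications:** 62G05, 62G08, 62G20. Secondary: 60G15.

## 1. Introduction

Nearest-neighbor (kNN) smoothing adapts its bandwidth to the local concentration of the sample, which makes it a natural tool for functional data [7, 12]. Since the number of neighbors is chosen from the data, one needs results that are uniform in the number of neighbors (UINN). Kara et al. [15, Theorem 3.1] gave such results for four conditional operators. In regression, at a fixed curve $x$ and for $k_{1,n}\le k\le k_{2,n}$, their stochastic term is $\sqrt{\ln n/k_{1,n}}$. The approach was later carried over to local linear smoothing [1] and to single-index models [20].

A fitted operator is used at many curves, including curves that depend on the sample, so uniformity in $x$ matters as well. In $\mathbb R^p$ it follows from the finite VC dimension of balls and costs only a logarithm [8, 14, 16, 21]. In a Hilbert space that dimension is infinite. The functional literature instead covers a set $S$ of curves by balls of radius $\ln n/n$. Following [11], Kudraszow and Vieu [17] obtained the stochastic term
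$$\sqrt{\ln\mathcal N(S,\ln n/n)/k},\tag{1}$$
where $\mathcal N$ is the covering number. Bouzebda and Nezzal [6] gave UINN results based on the same entropy. For a Sobolev ellipsoid of order $s>0$, the entropy in (1) has order $(n/\ln n)^{1/s}$. Thus (1) requires polynomially many neighbors, and is void for $s<1$. Among recent papers, [5] treats dependent data by a covering argument under polynomial small-ball probabilities, which excludes infinite-dimensional Gaussian laws, and [13] concerns integrated errors.

Our purpose is to make the theorem of [15] uniform in the curve and to find the exact price of doing so. We prove a finite-sample bound for the four operators under a randomized bracketing condition. For Gaussian designs in a Hilbert space with eigenvalues $\lambda_j\asymp j^{-\alpha}$, and ellipsoids with $\alpha+2s>2$, it replaces the entropy in (1) by
$$\ln n+\{\ln(n/k)\}^{2\alpha/(\alpha+2s)}.$$
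A lower bound for regression shows that this is the right order. For the same designs and every $\alpha>1$, we find that $\ln^2n$ is the critical number of neighbors for uniform consistency on all compact sets.

We borrow two ideas from learning theory. Chaining through priors and Kullback–Leibler divergences is due to Audibert and Bousquet [2]. The comparison of a linear classifier with its Gaussian perturbations comes from Langford and Shawe-Taylor [18]. The new ingredients are the estimates for small Gaussian balls with arbitrary centers (Lemmas 5.2 and 5.3) and the matching construction (Lemma 5.4).

Section 2 defines the estimators. Section 3 states the main results, and Section 4 applies them to data-driven choices of $k$. The proofs are in Section 5, and Section 6 lists what remains open.

## 2. Models and estimators

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Let $P$ be the law of $X$ and $B(x,h)$ the closed ball. Put
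$$\phi_x(h)=P\{B(x,h)\},\qquad h_k(x)=\min\{h:\phi_x(h)\ge2k/n\}.$$
The targets are $m(x)=\mathrm E(Y|X=x)$, $F^x(y)=\Pr(Y\le y|X=x)$, the conditional density $f^x$, and the hazard $r^x=f^x/(1-F^x)$.

Let $H_{k,x}$ be the $k$th smallest of the distances $d(x,X_i)$, and $L_{\ell,y}$ the $\ell$th smallest of the $|Y_i-y|$. With
$$w_i(x)=\frac{K\{d(x,X_i)/H_{k,x}\}}{\sum_jK\{d(x,X_j)/H_{k,x}\}},$$
the estimators are
$$\widehat m(x)=\sum_iw_i(x)Y_i,\qquad \widehat F^x(y)=\sum_iw_i(x)\mathbf 1_{\{Y_i\le y\}},$$
$$\widehat f^x(y)=\sum_i\frac{w_i(x)}{L_{\ell,y}}K_0\Big(\frac{|Y_i-y|}{L_{\ell,y}}\Big),\qquad \widehat r^x=\frac{\widehat f^x}{1-\widehat F^x}.$$
Smoothness is measured by the moduli
$$\omega_m(x,h)=\sup_{z\in B(x,h)}|m(z)-m(x)|,\qquad \omega_F(x,h)=\sup_{z\in B(x,h)}\|F^z-F^x\|_\infty,$$
$$\omega_f(x,y;h,t)=\sup\{|f^z(y')-f^x(y)|:z\in B(x,h),\ |y'-y|\le t\}.$$
We write $z_n=O_{a.co.}(u_n)$ if $\sum_n\Pr(|z_n|>Cu_n)<\infty$ for some $C$, using outer probability where needed. Almost-complete convergence to zero means that $\sum_n\Pr(|z_n|>\epsilon)<\infty$ for every $\epsilon>0$. The letters $c,C$ denote positive constants that may change from line to line.

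## 3. UINN asymptotics, uniformly in the curve

Consider a jointly measurable family $(A_\theta)_{\theta\in\Theta}$ of subsets of $\mathcal F$ and a probability $\pi$ on $\Theta$, called the prior. A *random bracket* of size $\delta$ and cost $\mathsf c$ for a ball $B$ is a random pair $(\theta^-,\theta^+)$ such that, with $A^\pm=A_{\theta^\pm}$:

- (a) $A^-\subset A^+$, $\Pr(z\in A^+)\ge1/2$ for $z\in B$, and $\Pr(z\in A^-)\le1/2$ for $z\notin B$;
- (b) $\mathrm E\,P(A^\pm\triangle B)\le\delta$;
- (c) the laws of $\theta^-$ and $\theta^+$ have Kullback–Leibler divergence (KL) at most $\mathsf c$ from $\pi$.

Unlike an ordinary bracket, it need not enclose $B$. Fix $S\subset\mathcal F$. Our assumptions are as follows.

**(A1)** For $x\in S$, $\phi_x$ is continuous and $\phi_x(0)=0$.

**(A2)** There are $b\in(0,\infty)\setminus\{1\}$, a nonincreasing $\psi:(0,1]\to[1,\infty)$ and a countable dense set $S^*\subset S$ with the following property. For each finite $S'\subset S^*$, $p\in(0,1]$ and integer $q\ge0$, one can choose $(A_\theta)$ and $\pi$ so that every ball $B$ centered in $S'$ with $P(B)\le p$ has a random bracket of size $p2^{-bq}$ and cost $2^q\psi(p)$.

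**(A3)** The kernels have bounded variation, $c\mathbf 1_{[0,1]}\le K\le C\mathbf 1_{[0,1]}$, $K_0$ vanishes outside $[0,1]$, and $2\int_0^1K_0=1$.

**(A4)** The error $\varepsilon=Y-m(X)$ satisfies $\mathrm E(|\varepsilon|^j|X)\le j!\,\sigma^j$ for some $\sigma>0$ and all integers $j\ge1$.

**(A5)** We have $f^z(y)\le C_f$ for all $z,y$. The set $T\subset\mathbb R$ satisfies $\Pr(|Y-y|\le t)\ge c_Tt$ for $y\in T$ and $0<t\le1$, with $c_T>0$.

Set
$$\nu=\min\{1/2,\ b/(1+b)\},\qquad \Psi_k=\psi(k/n)+\ln n .$$

**Theorem 3.1.** *Assume (A1)–(A3). There is a constant $C$, depending only on $b$, the kernels and, where they are used, the constants in (A4) and (A5), with the following property. For each $n\ge2$, on an event of probability at least $1-n^{-2}$, the bounds below hold simultaneously for all $x\in S$ and all $k$ with $C\Psi_k\le k\le n/4$.*

*(i) We have*
$$\sup_{y\in\mathbb R}|\widehat F^x(y)-F^x(y)|\le\Delta_F:=C\{\omega_F(x,h_k(x))+(\Psi_k/k)^\nu\}.$$

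*(ii) Under (A4),*
$$|\widehat m(x)-m(x)|\le\omega_m(x,h_k(x))+C(\Psi_k/k)^\nu .$$

*(iii) Under (A5), for all $y\in T$ and $Cn\Psi_k/k\le\ell\le n/C$,*
$$|\widehat f^x(y)-f^x(y)|\le\Delta_f:=C\Big\{\omega_f\Big(x,y;h_k(x),\frac{C\ell}n\Big)+\Big(\frac{n\Psi_k}{k\ell}\Big)^\nu\Big\}.$$

*(iv) If, in addition to the conditions of (iii), $1-F^x(y)\ge\delta\ge2\Delta_F$, then*
$$|\widehat r^x(y)-r^x(y)|\le C\delta^{-2}(\Delta_F+\Delta_f).$$

For $S=\{x\}$, (A2) follows from (A1). Take the sets $\{z:\phi_x(d(x,z))\le ip4^{-q}\}$, $0\le i\le4^q$, together with $\emptyset$, under the uniform prior. They form ordinary brackets, with $b=2$ and $\psi=2$. Under Hölder conditions we thus recover the four rates of [15] without its hypotheses (H1) and (H2). We claim no novelty for this one-point case; compare [3].

Our formulation differs from that of [15] in four further respects.

- Condition (A1) and the lower bound in (A5) are stated explicitly.
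- The radius $h_k$ involves $2k$ rather than $k$. The proof in [15] enlarges $k$ by a constant factor too.
- The kernel is supported on $[0,1]$ rather than $(0,1/2)$. If $\phi_x(h/2)/\phi_x(h)\to0$, the latter support uses only a vanishing fraction of the $k$ neighbors.
- Condition (A4) replaces a finite moment of order $q$, which is not sufficient. Indeed, let $Y$ be symmetric and independent of $X$, with $\Pr(|Y|>t)=t^{-q-1}$ for $t\ge1$. With uniform weights and $k=\lceil\ln^2n\rceil$, we get $\Pr(|\widehat m(x)|\ge1)\ge k^{-q-1}/2$, which is not summable.

We now verify (A2) on infinite-dimensional sets, for the following designs.

**(G)** $\mathcal F$ is a separable Hilbert space with its norm distance. The measure $\mu$ is centered Gaussian, and its covariance $\Sigma$ has an orthonormal eigenbasis $(e_j)_{j\ge1}$ with eigenvalues $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. The density $dP/d\mu$ lies between two positive constants.

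Write $x_j=\langle x,e_j\rangle$. For $s\ge0$ and $R>0$, define
$$\mathcal E_s(x_0,R)=\Big\{x:\sum_jj^{2s}(x-x_0)_j^2\le R^2\Big\},\qquad a=s+\frac\alpha2,\qquad\kappa=\frac\alpha a .$$

**Theorem 3.2.** *Under (G), the set $S=\mathcal E_s(x_0,R)$ satisfies (A1). It satisfies (A2) for every $b\in(0,a)\setminus\{1\}$, with*
$$\psi(p)=C\{1+R^{1/a}\ln^\kappa(e/p)\},$$
*where $C$ does not depend on $x_0$ or $R$. Hence Theorem 3.1 applies with $\nu=1/2$ if $a>1$, and with any positive $\nu<a/(1+a)$ if $a\le1$.*

The case $s=0$ is a ball of the Hilbert space, which is not compact. For $s<(\alpha-1)/2$ and large $R$, the set $\mathcal E_s(0,R)$ has probability as close to one as we wish.

For lower bounds we use the *null model*: (G) holds with $P=\mu$, (A3) holds, and $Y\sim\mathcal N(0,1)$ is independent of $X$. Then $m=0$ and there is no bias.

**Theorem 3.3.** *Consider the null model, with $k=k_n\to\infty$ and $k/n\to0$.*

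*(i) If $0\le s<\alpha/2$ and $R>0$, there is $c>0$ such that*
$$\Pr\Big\{\sup_{x\in\mathcal E_s(0,R)}|\widehat m(x)|\ge c\min\Big(1,\sqrt{\ln^\kappa(n/k)/k}\Big)\Big\}\to1 .$$

*(ii) We have $\sum_n\Pr\{|\widehat m(0)|\ge\sqrt{\ln n/k}\}=\infty$.*

Note that $\kappa\le1$ exactly when $s\ge\alpha/2$. Consequently, for $a>1$ and $k/n\to0$, the almost-complete rate
$$\sqrt{\{\ln n+\ln^\kappa(n/k)\}/k}$$
on $\mathcal E_s(0,R)$ cannot be replaced by a smaller order whenever it tends to zero. If $\ln n\ll k\le n^{1-c}$, the one-point rate $\sqrt{\ln n/k}$ holds uniformly on $\mathcal E_s(0,R)$ if and only if $s\ge\alpha/2$, that is, if and only if this set is bounded in the Cameron–Martin space of $\mu$.

## 4. Application: data-driven numbers of neighbors

Let $\widehat k\in[k_{1,n},k_{2,n}]$ and $\widehat\ell\in[\ell_{1,n},\ell_{2,n}]$ be arbitrary selectors, for instance those given by the cross-validation rules of [15]. They may depend on the sample and on the point of estimation. In this section the estimators use these selectors, and we assume $k_{2,n}/n\to0$. Put
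$$\bar h_n=\sup_{x\in S}h_{k_{2,n}}(x),\qquad\Psi_n^*=\ln n+\ln^\kappa(n/k_{1,n}).$$

**Corollary 4.1.** *Assume (G) and (A3). Let $S=\mathcal E_s(x_0,R)$ with $a>1$, and let $k_{1,n}/\Psi^*_n\to\infty$.*

*(i) If (A4) holds and $\omega_m(x,h)\le Ch^\beta$ on $S$, then*
$$\sup_{x\in S}|\widehat m(x)-m(x)|=O_{a.co.}\Big(\bar h_n^\beta+\sqrt{\Psi_n^*/k_{1,n}}\Big).$$
*The same rate holds for $\sup_{x\in S}\|\widehat F^x-F^x\|_\infty$, without (A4), if $\omega_F(x,h)\le Ch^\beta$ on $S$.*

*(ii) Assume (A5), $\omega_f(x,y;h,t)\le C(h^\beta+t^{\beta'})$ on $S\times T$, $\ell_{2,n}/n\to0$ and $n\Psi_n^*/(k_{1,n}\ell_{1,n})\to0$. Then*
$$\sup_{S\times T}|\widehat f^x(y)-f^x(y)|=O_{a.co.}\Big(\bar h_n^\beta+(\ell_{2,n}/n)^{\beta'}+\sqrt{n\Psi_n^*/(k_{1,n}\ell_{1,n})}\Big).$$
*This rate also holds for the hazard if, moreover, $\omega_F(x,h)\le Ch^\beta$ on $S$, $\bar h_n\to0$ and $\sup_{S\times T}F^x(y)<1$.*

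This follows by substituting the selectors into Theorem 3.1 and using Theorem 3.2. For Brownian motion in $L^2[0,1]$ we have $\alpha=2$, and every $s>0$ is covered with $\kappa=2/(1+s)$. With $s<1/2$ the ellipsoid can hold most Brownian paths, while $k$ need only exceed a power of $\ln n$. On such sets (1) gives no information.

The next result tells how small the search range for $\widehat k$ may start when nothing is known about $S$ except compactness.

**Corollary 4.2.** *(i) Assume (G), (A3) and (A4), and let $m$ be continuous. If $\liminf k_{1,n}/\ln^2n>0$, then $\sup_{x\in S}|\widehat m(x)-m(x)|\to0$ almost completely for every compact $S$.*

*(ii) In the null model, let $k_n$ be deterministic, with $k_n/n\to0$ and $\liminf k_n/\ln^2n=0$. Then there is a compact $S$ such that $\sup_{x\in S}|\widehat m(x)-m(x)|$ does not tend to zero in probability.*

The threshold does not depend on $\alpha$.

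## 5. Proofs

Write $Z(g)=\sum_i\{g(X_i,Y_i)-\mathrm Eg(X,Y)\}$.

### 5.1. Proof of Theorem 3.1

**Lemma 5.1.** *Assume (A2). Let $\xi=\xi(X,Y)$ satisfy $\mathrm E(|\xi|^j|X)\le j!\,v$ for all $j\ge1$, with $0<v\le1$. Fix $p\in(0,1]$ and $t\ge1$, and put $\Psi=\psi(p)+t$. With probability at least $1-Ce^{-t}$, every ball $B$ centered in $S$ with $P(B)<p$ satisfies*
$$|Z(\xi\mathbf 1_B)|\le C\{(npv)^{1-\nu}\Psi^\nu+\Psi\}.$$
*The constant $C$ depends only on $b$.*

*Proof.* Let $g_\theta:\mathcal F\to[-1,1]$ be a jointly measurable family with prior $\pi$. For $0<\lambda\le1/2$, expanding the exponential gives
$$\mathrm E\exp\{\pm\lambda Z(\xi g_\theta)\}\le\exp(2n\lambda^2vP|g_\theta|).$$
Divide by the right side, integrate against $\pi$ and apply Markov's inequality. Then use the variational inequality $\int U\,d\rho\le\mathrm{KL}(\rho|\pi)+\ln\int e^Ud\pi$. With probability at least $1-2e^{-t'}$, all probabilities $\rho$ satisfy
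$$\Big|Z\Big(\xi\int g_\theta\,d\rho\Big)\Big|\le2n\lambda v\int P|g_\theta|\,d\rho+\frac{\mathrm{KL}(\rho|\pi)+t'}\lambda .$$
Given $\delta,\mathsf c>0$, take $\lambda=\min\{1/2,\sqrt{\mathsf c/(nv\delta)}\}$. On that event,
$$\Big|Z\Big(\xi\int g_\theta\,d\rho\Big)\Big|\le3\sqrt{nv\delta\mathsf c}+2\mathsf c\tag{2}$$
for all $\rho$ with $\int P|g_\theta|\,d\rho\le\delta$ and $\mathrm{KL}(\rho|\pi)+t'\le\mathsf c$. The same holds with $|\xi|$ in place of $\xi$.

Fix a finite $S'\subset S^*$. Put $N=npv$, and let $Q\ge0$ be the least integer with $2^{(1+b)Q}\Psi\ge N$. For a ball $B$ centered in $S'$ with $P(B)<p$, let $A_q^\pm$ be its bracket at level $q$, and set
$$\chi_q^\pm(z)=\Pr(z\in A_q^\pm),\qquad\chi=\chi_Q^+(1-\chi_Q^-).$$
Considering $z\in B$ and $z\notin B$ separately, property (a) gives $|\mathbf 1_B-\chi_Q^+|\le2\chi$.

The function $\chi$ is the mean of $\mathbf 1_{A\setminus A'}$, where $A$ and $A'$ are independent and distributed as $A_Q^+$ and $A_Q^-$. Hence $P\chi\le2p2^{-bQ}$, and
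$$|Z(\xi\mathbf 1_B)|\le|Z(\xi\chi_0^+)|+\sum_{q=1}^Q|Z(\xi(\chi_q^+-\chi_{q-1}^+))|+2|Z(|\xi|\chi)|+8N2^{-bQ}.$$

Likewise, $\chi_q^+-\chi_{q-1}^+$ is the mean of a difference of indicators of independent sets. Apply (2) to the term of level $q$, using product priors for pairs of sets and
$$\delta=Cp2^{-bq},\qquad t'=2^qt,\qquad\mathsf c=2^{q+1}\Psi .$$
The term containing $\chi$ has level $Q$. The priors do not depend on $B$, and the exceptional probabilities add up to at most $Ce^{-t}$. We obtain, simultaneously for all these balls,
$$|Z(\xi\mathbf 1_B)|\le C\Big\{\sum_{q=0}^Q\sqrt{N\Psi2^{(1-b)q}}+2^Q\Psi+N2^{-bQ}\Big\}.$$
This is at most $C\Psi$ if $N\le\Psi$. Otherwise it is at most $C\sqrt{N\Psi}$ when $b>1$, and at most $CN^{1/(1+b)}\Psi^{b/(1+b)}$ when $b<1$.

Let $S'$ increase to $S^*$. The bound then holds, with the same probability, for all centers in $S^*$ and all rational radii. For an arbitrary ball $B(x,h)$ centered in $S$, choose $x_j'\to x$ in $S^*$ and rationals $h'_j\to h$ with $h'_j\ge h+d(x'_j,x)$. The indicators of $B(x'_j,h'_j)$ converge pointwise to that of $B(x,h)$. Dominated convergence completes the proof. ∎

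*Proof of Theorem 3.1.* **The good event.** Cut $\mathbb R$ at the quantiles of $Y$ of orders $i/n$. This gives at most $2n+1$ cells, each a point or an open interval of probability at most $1/n$. Call a union of consecutive cells a grid interval. There are $O(n^2)$ of them. Every interval $I$ contains a grid interval, possibly empty, whose complement in $I$ lies in two open cells.

By Bernstein's inequality and a union bound, outside an event of probability $n^{-2}/2$ all grid intervals satisfy
$$\big|\#\{i:Y_i\in I\}-n\Pr(Y\in I)\big|\le\tfrac12n\Pr(Y\in I)+C\ln n .\tag{3}$$
Each open cell then holds at most $C\ln n$ responses. So (3) extends to all intervals, with a larger $C$.

Put $v(I)=1$, or $v(I)=\min(1,C_f|I|)$ under (A5). Apply Lemma 5.1, with $t=C\ln n$, to all dyadic $p\in[1/n,1]$ and to $\xi=\mathbf 1_I(Y)$ for all grid intervals $I$. Under (A4), apply it also to $\xi=\varepsilon/\sigma$. For large $C$, the total exceptional probability is at most $n^{-2}/2$.

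Given $k\le n/4$, use the dyadic $p\in(2k/n,4k/n]$. By (A1), any ball $B=B(x,h)$ with $x\in S$ and $h\le h_k(x)$ has $P(B)\le2k/n<p$. Passing from a grid interval to an arbitrary interval changes $Z$ by at most $C\ln n$. Therefore, for all such balls and all intervals $I$,
$$|Z(\mathbf 1_I\mathbf 1_B)|\le C\{(kv(I))^{1-\nu}\Psi_k^\nu+\Psi_k\}.\tag{4}$$
Under (A4), the same bound with $v=1$ holds for $|Z(\varepsilon\mathbf 1_B)|$. The rest of the argument is deterministic.

**The weights.** Take $I=\mathbb R$ in (4). If $k\ge C\Psi_k$ with $C$ large, then $|Z(\mathbf 1_B)|\le k/2$. Thus $B(x,0)$ holds fewer than $k$ observations and $B(x,h_k(x))$ holds at least $k$. So $0<H_{k,x}\le h_k(x)$, and the denominator of the weights is at least $ck$. Order the observations by distance to $x$, grouping ties, and sum by parts. Since $K$ has bounded variation, any real numbers $\eta_i$ satisfy
$$\Big|\sum_iw_i(x)\eta_i\Big|\le\frac Ck\sup_{h\le h_k(x)}\Big|\sum_i\eta_i\mathbf 1_{B(x,h)}(X_i)\Big|.\tag{5}$$

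**Regression.** Use (5) with $\eta_i=\varepsilon_i$. Since $|\sum_iw_i(x)m(X_i)-m(x)|\le\omega_m(x,h_k(x))$, we get (ii).

**Distribution function.** For a bounded function $\varphi$ and a real $\gamma$,
$$\sum_i\{\varphi(Y_i)-\gamma\}\mathbf 1_B(X_i)=Z(\varphi\mathbf 1_B)-\gamma Z(\mathbf 1_B)+n\int_B[\mathrm E\{\varphi(Y)|X=z\}-\gamma]\,dP(z).\tag{6}$$
Take $\varphi=\mathbf 1_{(-\infty,y]}$ and $\gamma=F^x(y)$. The last term is at most $2k\,\omega_F(x,h_k(x))$ in absolute value. Now (4) and (5) give (i).

**Density.** The range of $\ell$ implies $C\ln n\le\ell\le n/C$. By (3) and (A5), $L=L_{\ell,y}$ lies between $c\ell/n$ and $C\ell/n$. Take $\varphi=L^{-1}K_0(|\cdot-y|/L)$ and $\gamma=f^x(y)$ in (6).

On $[0,1]$, $K_0$ is a difference of two bounded, nonnegative, nonincreasing functions. Hence $L\varphi$ is a difference of two functions of the form $\int_0^C\mathbf 1_{I_u}du$, with intervals $I_u\subset[y-L,y+L]$. By (4), and because $\Psi_k\le CkL$,
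$$|Z(\varphi\mathbf 1_B)|\le Ck\{\Psi_k/(kL)\}^\nu .$$
The term $\gamma Z(\mathbf 1_B)$ obeys the same bound. The last term of (6) is at most $Ck\,\omega_f(x,y;h_k(x),L)$ in absolute value. Then (5) gives (iii).

**Hazard.** Under the conditions of (iv), $1-\widehat F^x(y)\ge\delta/2$. The claim follows from
$$\widehat r^x-r^x=\frac{\widehat f^x-f^x}{1-\widehat F^x}+\frac{f^x(\widehat F^x-F^x)}{(1-\widehat F^x)(1-F^x)}.\qquad∎$$

### 5.2. Proof of Theorem 3.2

We use the log-concavity of Gaussian measures and the Cameron–Martin formula [4]. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [22]. For the continuous bounded integrand below, it extends to $\mu$ by finite-dimensional projection.

For a center $x$, write
$$W(z)=\|z-x\|^2,\qquad\Phi(u)=\mu(W\le u).$$
Conditioning on all coordinates but one shows that $W$ has no atoms, which proves (A1). As $\mu$ has full support, $\Phi$ is strictly increasing on $[0,\infty)$. As $W$ is convex, $\ln\Phi$ is concave. We denote right derivatives by a prime.

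**Lemma 5.2.** *There is $C_1$, independent of $x$, such that for all $u>0$,*
$$\Phi'(u)\le C_1\Phi(u)\ln^\alpha\{e/\Phi(u)\}.$$

*Proof.* Put $\gamma=\Phi'(u)/\Phi(u)>0$, so that $\Phi(w)\le\Phi(u)e^{\gamma(w-u)}$ for all $w$. Define
$$\mathcal L(t)=\ln\int e^{-t(W-u)}d\mu=\ln\int_{\mathbb R}te^{-t(w-u)}\Phi(w)\,dw .$$
Splitting the last integral at $u$ gives $\mathcal L(\gamma/2)\le\ln2$. Restricting the first integral to $\{W\le u\}$ gives $\mathcal L(\gamma/4)\ge\ln\Phi(u)$. On the other hand,
$$\mathcal L(t)=tu-\frac12\sum_j\ln(1+2t\lambda_j)-\sum_j\frac{tx_j^2}{1+2t\lambda_j}.$$
The last sum makes a nonnegative contribution to $\mathcal L(2t)-2\mathcal L(t)$. With $t=\gamma/4$ we obtain
$$\ln2+2\ln\frac1{\Phi(u)}\ge\frac12\sum_j\ln\frac{(1+\gamma\lambda_j/2)^2}{1+\gamma\lambda_j}\ge\frac12\ln\Big(\frac43\Big)\,\#\{j:\gamma\lambda_j\ge2\}.$$
So some $j\le C\ln\{e/\Phi(u)\}$ satisfies $\gamma<2/\lambda_j\le Cj^\alpha$. ∎

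**Lemma 5.3.** *Let $p\in(0,1]$, $\Gamma=C_1\ln^\alpha(e/p)$, and $B=\{W\le u\}$ with $\mu(B)\le p$. There is $\zeta\in\mathcal F$ with the following property. Let $\epsilon\in(0,1]$, and let $G$ be a centered Gaussian vector in the span of finitely many $e_j$, with $\mathrm E\langle\Sigma G,G\rangle\le\{\epsilon/(16\Gamma)\}^2$. Then*
$$A_G=\{z:W(z)\le u+2\langle z-\zeta,G\rangle\}$$
*satisfies $\mathrm E\,\mu(A_G\triangle B)\le Cp\,\epsilon\ln(e/\epsilon)$, with $C$ independent of $x,u,p,\epsilon$ and $G$.*

*Proof.* If $p<1$, let $\Phi(u_p)=p$ and $V=2\Gamma(W-u_p)_+$. If $p=1$, let $u_p=\infty$ and $V=0$. For $p<1$, Lemma 5.2 and concavity give $\Phi(u_p+v)\le pe^{\Gamma v}$ for $v\ge0$, so that
$$\int e^{-V}d\mu=\int_0^\infty2\Gamma e^{-2\Gamma v}\Phi(u_p+v)\,dv\le2p .$$
The bound $\int e^{-V}d\mu\le 2p$ is trivial for $p=1$. In both cases $\Phi(w)\le ep$ for $w\le u_p+1/\Gamma$. Since $t\ln^\alpha(e/t)\le Cp\ln^\alpha(e/p)$ for $0<t\le\min(1,ep)$, Lemma 5.2 yields
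$$\mu(|W-u|\le v)\le Cp\Gamma v,\qquad0\le v\le1/\Gamma .\tag{7}$$

Let $\mu^*$ be the probability proportional to $e^{-V}\mu$, and let $\zeta$ be its mean. For $g$ in the span of finitely many $e_j$, the Cameron–Martin formula gives
$$e^{-t^2\langle\Sigma g,g\rangle/2}\int e^{t\langle z,g\rangle}d\mu^*(z)=\frac{\int e^{-V(z+t\Sigma g)}d\mu(z)}{\int e^{-V}d\mu}.$$
Since $V$ is convex, the right side is log-concave in $t$. Its logarithm therefore lies below its tangent at $0$, which is $t\langle\zeta,g\rangle$. Thus
$$\int e^{t\langle z-\zeta,g\rangle}d\mu^*(z)\le e^{t^2\langle\Sigma g,g\rangle/2}.$$

Put $\eta=\epsilon/(16\Gamma)$ and $U=\langle z-\zeta,G\rangle$. The covariance eigenvalues $\beta_j$ of $\Sigma^{1/2}G$ have sum at most $\eta^2$. Taking $t=\pm1/(2\eta)$, we get
$$\mathrm E\int e^{|U|/(2\eta)}d\mu^*\le2\prod_j\Big(1-\frac{\beta_j}{4\eta^2}\Big)^{-1/2}\le2(3/4)^{-1/2}\le3 .\tag{8}$$

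On $A_G\triangle B$ we have $|W-u|\le2|U|$. As $u\le u_p$, this implies $V\le4\Gamma|U|\le|U|/(4\eta)$. If moreover $|W-u|>v$, then $|U|>v/2$, and so
$$1\le e^{-V}e^{|U|/(2\eta)}e^{-v/(8\eta)}.$$
Choose $v=8\eta\ln(1/\epsilon)$, which is at most $1/\Gamma$. By (7) and (8),
$$\mathrm E\,\mu(A_G\triangle B)\le Cp\Gamma v+6p\,e^{-v/(8\eta)}\le Cp\,\epsilon\ln(e/\epsilon).\qquad∎$$

*Proof of Theorem 3.2.* It suffices to construct, for $P=\mu$, brackets of size $Cp2^{-bq}$ and cost $C2^q\{1+R^{1/a}\ln^\kappa(e/p)\}$. Indeed, if $c_0\le dP/d\mu\le C_0$, we apply this construction with $\min(1,p/c_0)$ in place of $p$. Increasing $q$ by a fixed integer then removes the constant from the size.

Let $S^*$ consist of those $x\in S$ for which $x-x_0$ has rational coordinates, finitely many of them nonzero. A finite $S'\subset S^*$ lies in $x_0+\mathrm{span}(e_1,\dots,e_M)$ for some $M$. Put
$$\delta=p2^{-bq},\qquad\epsilon=2^{-aq},\qquad J=2^q\max\{1,(C_2R\Gamma)^{1/a}\},$$
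where $C_2$ is a large constant and $\Gamma$ is as in Lemma 5.3.

**The prior.** For $\theta=(x',i)$ with $i\in\{0,1,\dots\}$, let $A_\theta$ be the closed ball of center $x'$ and mass $i\delta$. By convention it is empty if $i=0$ and equals $\mathcal F$ if $i\delta\ge1$. Its radius is continuous in $x'$, so the family is measurable. Under $\pi$, let
$$x'=x_0+RJ^{-1/2}\sum_{j\le M}j^{-s}g_je_j,$$
with independent standard normal $g_j$. Let $i$ be independent of $x'$, with weights proportional to $(1+i)^{-2}$.

**The bracket.** Let $B$ be a ball of center $x\in S'$ with $\mu(B)\le p$. Define
$$G=RJ^{-1/2}\sum_{j\le M}j^{-s}\sqrt{v_j}\,g_je_j,\qquad v_j=\min\{1,(j/J)^{2a}\}.$$
Since $2a>1$,
$$\mathrm E\langle\Sigma G,G\rangle\le CR^2J^{-1}\sum_jj^{-2a}v_j\le CR^2J^{-2a}\le\{\epsilon/(16\Gamma)\}^2$$
for large $C_2$. As $b<a$, Lemma 5.3 gives $\mathrm E\,\mu(A_G\triangle B)\le C\delta$.

Completing the square shows that $A_G$ is empty or is a closed ball centered at $x+G$. Set
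$$i^-=\lfloor\mu(A_G)/\delta\rfloor,\qquad i^+=i^-+1,\qquad\theta^\pm=(x+G,i^\pm).$$
Then $A^-\subset A_G\subset A^+$ and $\mu(A^+\setminus A^-)\le\delta$. This proves (b) with size $C\delta$.

If $z\in B$, then $z\in A_G$ whenever $\langle z-\zeta,G\rangle\ge0$. If $z\notin B$, then $z\in A_G$ requires $\langle z-\zeta,G\rangle>0$. The symmetry of $G$ proves (a).

**The cost.** The divergence of the law of $x+G$ from the prior law of $x'$ is
$$\frac J{2R^2}\sum_{j\le M}j^{2s}(x-x_0)_j^2+\frac12\sum_{j\le M}(v_j-1-\ln v_j)\le\frac J2+a\sum_{j\le J}\ln\frac Jj\le\Big(\frac12+a\Big)J .$$
The index adds at most $\ln2+2\,\mathrm E\ln(1+i^+)$. By Jensen's inequality and $\mathrm E\mu(A_G)\le Cp$, this is at most $C(q+1)$. The total cost is at most $CJ$, which has the required form and does not involve $M$. ∎

### 5.3. Proof of Theorem 3.3

We need two classical results.

- Let $G_1,\dots,G_N$ be centered and jointly Gaussian, with $\mathrm E(G_i-G_j)^2\ge\delta^2$ for $i\ne j$. Then $\mathrm E\max_iG_i\ge c\delta\sqrt{\ln N}$ (Sudakov), and $\mathrm{Var}(\max_iG_i)\le C\max_i\mathrm{Var}\,G_i$. See [19, Chapter 3].
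- A sum of independent random signs, at least $N$ of whose coefficients have modulus at least $c_0$, falls in $[-v,v]$ with probability at most $C(1+v/c_0)N^{-1/2}$. This is Erdős's form of the Littlewood–Offord inequality [10].

**Lemma 5.4.** *In the null model there are $M,c>0$ with the following property. Let $k\to\infty$, $k/n\to0$, $\Lambda=\ln\{n/(2k)\}$, and let $D\ge64\Lambda$ be a sequence of integers. Let $S_n$ be the set of vectors with $x_j=\pm\tau$ for $D<j\le2D$ and all other coordinates zero, where $\tau=M\Lambda^{-\alpha}D^{(\alpha-1)/2}$. Then*
$$\Pr\Big\{\max_{x\in S_n}\widehat m(x)\ge c\sqrt{\min(D,k)/k}\Big\}\to1 .$$

*Proof.* Put $p=2k/n=e^{-\Lambda}$. By sign symmetry, $\Phi$ is the same for all $x\in S_n$. Let $\Phi(u)=p$ and $B_x=\{z:\|z-x\|^2\le u\}$. In Steps 1 and 2, $z$ has law $\mu$, $n$ is large, and the constants do not depend on $M$.

**Step 1: the slope of $\ln\Phi$.** For an integer $J\ge1$,
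$$\mu\big(z_j^2\le J^{-\alpha}\text{ for all }j\le J\big)\ge\prod_{j\le J}c(j/J)^{\alpha/2}\ge e^{-CJ}.$$
Independently, $\sum_{j>J}z_j^2\le CJ^{1-\alpha}$ with probability at least $1/2$, by Markov's inequality. Taking $J$ to be a small multiple of $\Lambda$ gives $\mu(\|z\|^2\le C_3\Lambda^{1-\alpha})\ge e^{-\Lambda/2}$. By symmetry, at least half of this mass has $\langle z,x\rangle\ge0$. Hence
$$\Phi(\|x\|^2+C_3\Lambda^{1-\alpha})\ge e^{-\Lambda/2}/2\ge pe^{\Lambda/4}.$$
Also $\langle\Sigma x,x\rangle\le CM^2\Lambda^{-2\alpha}$, so
$$\Phi(\|x\|^2-\Lambda^{1-\alpha})\le\mu(2\langle z,x\rangle\ge\Lambda^{1-\alpha})\le e^{-c\Lambda^2/M^2}<p .$$
Thus $\ln\Phi$ increases by at least $\Lambda/4$ between $u$ and $u+(C_3+1)\Lambda^{1-\alpha}$. By concavity,
$$\Phi(u-v)\le pe^{-\gamma v}\quad(v\ge0),\qquad\gamma=\frac{\Lambda^\alpha}{4(C_3+1)}.\tag{9}$$

**Step 2: overlaps.** Let $x,x'\in S_n$ differ on a set $\mathcal J$ of at least $D/4$ coordinates. Write
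$$\|z-x\|^2=V-U,\qquad\|z-x'\|^2=V+U,\qquad U=2\sum_{j\in\mathcal J}x_jz_j .$$
Let $\mathcal G$ be generated by $z_j$, $j\notin\mathcal J$, and $|z_j|$, $j\in\mathcal J$. Then $V$ is $\mathcal G$-measurable. Given $\mathcal G$, $U$ is a sum of independent signs with coefficients $2\tau|z_j|$. Since $U\ge0$ with conditional probability at least $1/2$,
$$\mu(V\le w)\le2\Phi(w)\quad\text{for all }w.\tag{10}$$

Each event $|z_j|\ge\sqrt{\lambda_j}/2$ has probability greater than $1/2$. By Hoeffding's inequality, at least $D/16$ of these events with $j\in\mathcal J$ occur, except on a $\mathcal G$-measurable set of probability at most $e^{-D/32}\le p^2$. The corresponding coefficients are at least $c\tau D^{-\alpha/2}$. Off the exceptional set, Erdős's inequality therefore gives
$$\mu(|U|\le v\,|\,\mathcal G)\le C(D^{-1/2}+v\Lambda^\alpha/M).$$
Now
$$B_x\cap B_{x'}=\{V+|U|\le u\}\subset\{V\le u-v\}\cup\{V\le u,\ |U|\le v\}.$$
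Take $v=5/\gamma$. By (9) and (10),
$$\mu(B_x\cap B_{x'})\le2e^{-5}p+Cp(D^{-1/2}+M^{-1})+p^2\le p/8,\tag{11}$$
once $M$ is fixed large enough and $n$ is large.

**Step 3: the sample.** A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $S_n$. We can therefore choose $N=\lfloor e^{\min(D,k)/48}\rfloor$ points of $S_n$ that differ pairwise in at least $D/4$ coordinates.

By Chernoff's bounds, $B_x$ contains fewer than $k$ observations with probability at most $e^{-k/4}$. By (11), $B_x\cap B_{x'}$ contains more than $k/2$ with probability at most $e^{-k/12}$. Since $N^2e^{-k/12}\to0$, with probability tending to one any two chosen points share at most $k/2$ of their $k$ nearest neighbors.

Almost surely, each chosen point has exactly $k$ nonzero weights, all in $[c/k,C/k]$. Given the covariates, on the preceding event, the $N$ values $\widehat m(x)$ are centered and jointly Gaussian. Their variances are at most $C/k$, and their differences have variances at least $c/k$. Their maximum thus has mean at least $c\sqrt{\ln N/k}$ and variance at most $C/k$. Since $N\to\infty$, Chebyshev's inequality completes the proof. ∎

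*Proof of Theorem 3.3.* (i) The points of $S_n$ satisfy
$$\Big(\sum_jj^{2s}x_j^2\Big)^{1/2}\le2^sM\Lambda^{-\alpha}D^a .$$
So $S_n\subset\mathcal E_s(0,R)$ if $D=\lfloor c'\Lambda^\kappa\rfloor$ with $c'$ small. As $\kappa>1$, we have $D\ge64\Lambda$ for large $n$. Apply Lemma 5.4.

(ii) Given the covariates, $\widehat m(0)$ is centered Gaussian with variance $\sum_iw_i(0)^2\ge1/k$. The $n$th probability is therefore at least $cn^{-1/2}(\ln n)^{-1/2}$, which is not summable. ∎

### 5.4. Proof of Corollary 4.2

(i) Cover $S$ by finitely many balls $\mathcal E_0(x_0,R)$. For $s=0$ we have $\kappa=2$ and $1/a=2/\alpha$. Fix an admissible $b$. By Theorem 3.2, for all large $n$ and $k_{1,n}\le k\le k_{2,n}$,
$$\Psi_k/k\le C(\ln n+R^{2/\alpha}\ln^2n)/k_{1,n}\le C'R^{2/\alpha},$$
where $C'$ does not depend on $R$. Given $\epsilon>0$, choose $R$ so small that Theorem 3.1(ii) applies on each ball, with stochastic term at most $\epsilon$. The exceptional probabilities are summable.

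Compactness and full support give $\inf_{x\in S}\phi_x(h)>0$ for each $h>0$. Hence $\bar h_n\to0$. Compactness and the continuity of $m$ then give $\sup_{x\in S}\omega_m(x,\bar h_n)\to0$.

(ii) Pass to a subsequence along which $k=o(\ln^2n)$ and $k$ either is bounded or tends to infinity. If $k$ is bounded, take $S=\{0\}$: the estimator is conditionally Gaussian with variance at least $1/k$.

Otherwise $\Lambda\sim\ln n$. Apply Lemma 5.4 along the subsequence with $D=\lceil\max(k,64\Lambda)\rceil=o(\Lambda^2)$. Every $x\in S_n$ has norm
$$\|x\|=M(D/\Lambda^2)^{\alpha/2}\to0 .$$
Each $S_n$ is finite, so the union of these sets with $\{0\}$ is compact. On this union, $\sup|\widehat m|\ge c$ with probability tending to one along the subsequence. ∎

## 6. Concluding remarks

For Gaussian designs with polynomially decaying eigenvalues, uniformity in the curve over an ellipsoid costs only a power of $\ln(n/k)$, far less than the covering entropy in (1) suggests. It costs nothing in the stochastic term on Cameron–Martin balls.

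The sharpness statements concern the stochastic term in regression, in the almost-complete sense. The bias is unchanged, and for Gaussian curves it typically decreases only logarithmically. At a single point, almost-sure rates can be smaller than almost-complete ones; see [9] for kernel estimators.

When $\alpha+2s\le2$, we have not shown that the exponent $\nu$ is optimal, although the threshold of Corollary 4.2 holds for every $\alpha>1$. Matching lower bounds for the density and hazard estimators, and sharp results for non-Hilbertian norms, also remain open.
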